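# Adaptive Control of Plants with Matched Uncertainty up to the Null Controllable Boundary Under Magnitude and Rate Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limits on input magnitude and rate restrict the states from which an unstable plant can be recovered. This paper studies how much more is lost when the parameters are unknown and only outputs are measured. The plants are linear, multivariable, controllable, detectable and of relative degree one, with matched uncertainty in a known compact set of any size. Within any prescribed ball, one adaptive controller is shown to operate on any prescribed fraction, less than one, of the null controllable region of the true plant, provided that noise and disturbances are small enough. Solutions are bounded for every command. Commands that eventually stay in the ball and are feasible with the same margin are tracked, with exponential convergence in the absence of noise and disturbances. For plants of order $n\ge2$ with poles away from the imaginary axis, noise of size $\delta$ costs a fraction $O(\delta^{1/(n+2)})$ of the region. For each $n\ge3$, an example shows that no deterministic causal controller can improve this exponent.

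## I. Introduction

An unstable aircraft whose surfaces are limited in deflection and rate can be recovered only from certain states. These form its null controllable region, which depends on the aerodynamic parameters. An adaptive controller must learn the parameters while the state drifts toward a boundary whose location it does not know. The question is how much of the region has to be given up for this reason.

Adaptive control under magnitude limits was analyzed in [2], [3], and rate limits were included in [4], [5]. Gaudio, Annaswamy, Bolender and Lavretsky [1] treated multiple-input-multiple-output (MIMO) plants by output feedback, with hard limits of both kinds. Their Theorem 1 gives boundedness when the initial state, the initial parameter error and the command lie below thresholds obtained from a quadratic Lyapunov function. The tracking error is bounded in terms of the saturation deficiency. More recent guarantees for unstable plants are also sufficient conditions. Reference [6] obtains a compact domain of initial states and parameter errors under magnitude limits. Reference [7] treats single-input nonlinear plants under a joint feasibility condition on the two limits.

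For known plants, null controllable regions and stabilization on them are studied in [8], and rate-limited anti-windup for unstable plants in [9]. Reference [10] shows that domains of attraction can also serve for tracking. The closest general principle is that of Shim and Teel [11], who alternate probing and control to obtain semiglobal practical output feedback stabilization. Batch least squares is used for adaptive regulation in [12], and noise and duration limits of stabilization experiments are studied in [13]. To our knowledge, none of these works determines how much of the null controllable region an adaptive controller must lose.

This paper keeps the plant class and the limiter of [1], and strengthens its main theorem by using a different controller.

1. The smallness conditions on the parameter error and the command are removed. For bounded initial states and small noise, the guaranteed region approaches the null controllable region of the true plant, uniformly over a compact uncertainty set. Bounded commands that are eventually feasible with a margin are tracked (Theorem 1). Outside the closure of that region no input gives a bounded solution.
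2. Without noise or disturbances, the whole open region is attained with no bound on the uncertainty, by an idealized controller whose switching times accumulate at $t=0$ (Corollary 1).
3. For order $n\ge2$ and poles away from the imaginary axis, the fraction lost to noise of size $\delta$ is $O(\delta^{1/(n+2)})$. For $n\ge3$ this is optimal in the worst case among deterministic controllers (Theorem 2).

The design borrows probing and batch estimation [11], [12], gauge functions evaluated along Euler steps [14], and reference governors [15]. The new element is a sequence of learning stages of doubling length, in which the probing amplitude and the look-ahead time both scale as the square root of the current error bound. The losses of the stages then form a convergent series, which yields the optimal exponent.

Section II fixes notation and Section III states the problem. The controller is given in Section IV and analyzed in Section V. Section VI proves the lower bound, and Section VII concludes.

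## II. Preliminaries

The Euclidean norm and its induced norm are written $|\cdot|$. The letters $\kappa$ and $c$ denote positive constants that may change from line to line. They depend only on the nominal plant, the limiter, the set $\mathcal P$ and radius $R$ introduced below, and the fixed design choices. They do not depend on the true parameter, the horizon $T$, the accuracy $\varepsilon$, the noise level, or the stage index. Both $X\lesssim Y$ and $X=O(Y)$ refer to such a constant.

**Definition 1.** Given positive limits $u_{max,i}$ and $u_{r,max,i}$, let
$$\|w\|_u^2=\sum_i (w_i/u_{max,i})^2,\qquad \|w\|_r^2=\sum_i (w_i/u_{r,max,i})^2 .$$
The elliptical saturation functions are $E_u(w)=w/\max(1,\|w\|_u)$ and $E_r(w)=w/\max(1,\|w\|_r)$.

The following inverse inequality is standard.

**Proposition 1.** Let $D$ solve a monic linear differential equation of order $q$, with constant coefficients in a fixed bounded set, on an interval of length $h\le1$. If $\rho$ is the root mean square of $D$, then $|D^{(j)}|\lesssim\rho h^{-j}$ at both endpoints for $0\le j<q$.

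*Proof.* Rescale the interval to $[0,1]$, which keeps the coefficients bounded. The squared $L^2$ norm is a positive definite quadratic form in the Cauchy data at either endpoint, and it is continuous in the coefficients. By compactness it is uniformly positive definite. ∎

## III. Problem Formulation

The plant is that of [1], with a disturbance $d$ and measurement noise $\eta$ added:
$$
\begin{aligned}
\dot x_p&=A_px_p+B_p\Lambda^*(u_p+\Theta^{*\top}x_p)+d,\\
y_p&=C_px_p+\eta,\\
z&=C_{pz}x_p+D_{pz}\Lambda^*(u_p+\Theta^{*\top}x_p).
\end{aligned}\tag{1}
$$
Here $x_p\in\mathbb R^n$ and $u_p\in\mathbb R^m$. The signals $d,\eta$ are arbitrary Lebesgue measurable functions with $|d|,|\eta|\le\delta$. The parameter $\theta^*=(\Lambda^*,\Theta^*)$ is constant and unknown.

For $\theta=(\Lambda,\Theta)$ put $A_\theta=A_p+B_p\Lambda\Theta^\top$ and $B_\theta=B_p\Lambda$. Call $\theta$ *regular* if $\Lambda$ is invertible and $(A_\theta,C_p)$ is detectable.

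**Assumption 1.** $(A_p,B_p)$ is controllable and $\operatorname{rank}C_pB_p=m$.

**Assumption 2.** $\theta^*$ lies in a known compact set $\mathcal P$ of regular parameters.

Assumptions 1–5 of [1] imply these two. Indeed, an unobservable eigenvalue of $(A_\theta,C_p)$ is a transmission zero of the nominal plant, and those zeros are stable in [1]. Here $\Lambda^*$ need not be diagonal or of known sign.

### A. Magnitude and Rate Saturation

The computed input $u$ passes through the limiter of [1],
$$\dot u_p=E_r\big((E_u(u)-u_p)/\tau\big),\qquad \|u_p(0)\|_u\le1,\quad\tau>0.\tag{2}$$
As in [1], the limiter state $u_p$ is available to the controller. Put $x=(x_p,u_p)$ and $v=\dot u_p$, and define the *load*
$$\ell(x,v)=\max\{\|u_p\|_u,\ \|u_p+\tau v\|_u,\ \|v\|_r\}.\tag{3}$$
The load is a seminorm.

The signals that (2) can produce are exactly those with $\ell\le1$ almost everywhere. In one direction, (2) gives $v=\vartheta(E_u(u)-u_p)/\tau$ with $\vartheta(t)\in(0,1]$. Thus $u_p$ and $u_p+\tau v$ are weighted averages of points of the unit ball. Conversely, if $\ell\le1$, the choice $u=u_p+\tau v$ produces the rate $v$, and neither saturation function alters its argument. We therefore design $v$ and always set $u=u_p+\tau v$.

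### B. Full Plant Equations and Commands

With $y=(y_p,u_p)$, the plant becomes
$$\dot x=\mathcal A_{\theta^*}x+\mathcal Bv+(d,0),\qquad y=\mathcal Cx+(\eta,0),\tag{4}$$
$$\mathcal A_\theta=\begin{bmatrix}A_\theta&B_\theta\\0&0\end{bmatrix},\quad \mathcal B=\begin{bmatrix}0\\I\end{bmatrix},\quad \mathcal C=\begin{bmatrix}C_p&0\\0&I\end{bmatrix}.$$
By the Hautus test this triple is controllable and detectable for every $\theta\in\mathcal P$. A *$\theta$-trajectory* is a solution $(x,v)$ of $\dot x=\mathcal A_\theta x+\mathcal Bv$.

A command is a trajectory of the nominal plant,
$$\dot x_d=A_px_d+B_pu_d,\qquad z_d=C_{pz}x_d+D_{pz}u_d,$$
with $u_d\in C^1$. Only the current values of $x_d,u_d,\dot u_d$ are used. For example, the reference model of [1] without its output injection generates such a trajectory from $z_{cmd}$, and $z_d\to z_{cmd}$ when $z_{cmd}$ is constant.

The $\theta$-trajectory that reproduces the command is
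$$x^\theta=(x_d,\ \Lambda^{-1}u_d-\Theta^\top x_d),\qquad v^\theta=\Lambda^{-1}\dot u_d-\Theta^\top\dot x_d.\tag{5}$$
For $\theta=\theta^*$ it is written $(x^*,v^*)$. The error $z-z_d$ is a linear function of $x-x^*$.

### C. The Null Controllable Region

For $T\ge1$ define
$$g_T^\theta(x_0)=\min\Big\{\operatorname*{ess\,sup}_{[0,T]}\ell(x,v):\ (x,v)\text{ is a }\theta\text{-trajectory},\ x(0)=x_0,\ x(T)=0\Big\}.\tag{6}$$
This is a convex program, and the minimum is attained by weak-* compactness. The function $g_T^\theta$ is a norm, dominates $\|u_p\|_u$, and is nonincreasing in $T$. Its limit $g^\theta$ as $T\to\infty$ is a seminorm.

The set $\{g^\theta<1\}$ is the open null controllable region. It consists of the states that can be steered to the origin with some authority to spare.

Fix any $R>0$. Let $\sigma(\theta)$ be the distance from the spectrum of $A_\theta$ to the imaginary axis, and put
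$$\Gamma(\theta)=\big(1+\min\{T,1/\sigma(\theta)\}\big)^n,\qquad \omega(\theta)=\max_{|x|\le R}\big(g_T^\theta(x)-g^\theta(x)\big).$$

**Lemma 1.** Let Assumptions 1 and 2 hold, $\theta,\theta'\in\mathcal P$, and $T\ge1$.

(a) $g^\theta_T(x_0)\lesssim|x_0|$, and every minimizer in (6) satisfies $\sup|x|\lesssim\Gamma(\theta)|x_0|$.

(b) $|g_T^\theta(x)-g_T^{\theta'}(x)|\lesssim\Gamma(\theta)\,|\theta-\theta'|\,|x|$.

(c) If a $\theta$-trajectory on $[0,\infty)$ is bounded and has load at most $\gamma$, then $g^\theta(x(0))\le\gamma$.

(d) $\sup_{\mathcal P}\omega\to0$ as $T\to\infty$. If $\sigma(\theta)\ge\sigma_0>0$, then $\omega(\theta)\le\kappa e^{-cT}$, where $\kappa$ and $c$ also depend on $\sigma_0$.

The proof is in Appendix A. By (c), if $d=0$ and $g^{\theta^*}(x(0))>1$, then no controller keeps the state bounded, even one that knows $\theta^*$ and $x$.

## IV. Adaptive Control Design

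The controller has one tuning integer $J$. Set
$$\varepsilon=4^{-J},\qquad T=J^2,\qquad N=\max\{n+2,4\}.$$
A learning phase of duration at most $2\sqrt\varepsilon$ is followed by a tracking phase.

### A. Learning Phase

Choose $\beta\in(0,\frac12]$ so that $v^\circ(w)=-\beta w/\tau$ satisfies $\|v^\circ(w)\|_r\le\frac12\|w\|_u$ for all $w$. Let $\psi_0=0$, and let $\psi_1,\dots,\psi_m$ be a basis of $\mathbb R^m$ with $\|\tau\psi_i\|_u\le\beta/2$ and $\|\psi_i\|_r\le\frac12$. Define
$$\mathcal V(w)=\{v:\ \|v\|_r\le1,\ \|w+\tau v\|_u\le1\}.$$

Stage $k=0,\dots,J$ occupies $[t_k,t_{k+1}]$, where $t_0=0$ and $t_{k+1}=t_k+h_k$. Its length and amplitude are
$$h_k=c_0\,2^k\varepsilon,\qquad a_k=\max\{2^{-4k/3},\sqrt\varepsilon\},\qquad c_0=\min\{1,\beta\tau/4\}.\tag{7}$$
Thus $h_k\le c_0a_k$ and $a_J=\sqrt\varepsilon$. Also
$$\sum_kh_ka_k\le\varepsilon\sum_k2^{-k/3}+2\varepsilon\le7\varepsilon.\tag{8}$$

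At $t_k$ with $k\ge1$, estimates $\hat\theta,\hat x$ from the previous stage are available. Choose
$$\bar v_k\in\operatorname*{arg\,min}_{v\in\mathcal V(u_p(t_k))}\ g_T^{\hat\theta}\big(\hat x+a_k(\mathcal A_{\hat\theta}\hat x+\mathcal Bv)\big),\tag{9}$$
and put $\bar v_0=0$. Divide the stage into $m+1$ equal parts. On part $i=0,\dots,m$ apply the constant rate
$$v=(1-a_k)\bar v_k+a_k\big(v^\circ(u_p(t_k))+\psi_i\big).\tag{10}$$

This rate respects the limits. By convexity, $\|v\|_r\le1$ and $\|u_p(t_k)+\tau v\|_u\le1-a_k\beta/2$. Hence $\|\tau v\|_u\le2$, so during the stage $u_p$ moves by at most $2h_k/\tau\le a_k\beta/2$ in $\|\cdot\|_u$. Therefore $\ell\le1$ throughout.

At $t_{k+1}$ the estimates are updated by least squares. For $\theta\in\mathcal P$ and $|\xi(t_k)|\le R+1$, solve $\dot\xi=A_\theta\xi+B_\theta u_p$ over the stage. Choose a pair $(\hat\theta,\xi(t_k))$ that minimizes $\int_{t_k}^{t_{k+1}}|y_p-C_p\xi|^2dt$. Set $\hat x_p=\xi(t_{k+1})$ and $\hat x=(\hat x_p,u_p(t_{k+1}))$.

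### B. Governed Reference Model

At $t_L=t_{J+1}$ the estimate $\hat\theta$ is frozen. Write $\hat{\mathcal A}=\mathcal A_{\hat\theta}$. Let $K$ and $L$ be the regulator and observer Riccati gains for $(\hat{\mathcal A},\mathcal B,\mathcal C)$ with identity weights. They are continuous in $\hat\theta$, and they make $\hat{\mathcal A}-\mathcal BK$ and $\hat{\mathcal A}-L\mathcal C$ Hurwitz.

The reference model is
$$\dot x_m=\hat{\mathcal A}x_m+\mathcal Bv_m,\qquad x_m(t_L)=\hat x .$$
It alternates between two modes, beginning with recovery.

*Recovery mode.* Apply a minimizer of (6) for $\hat\theta$ and the current $x_m$. After time $T$, when $x_m=0$, switch to following mode.

*Following mode.* If this mode starts at $t_s$, apply
$$v_m=\varphi\,v^{\hat\theta}-K(x_m-\varphi\,x^{\hat\theta}),\qquad \varphi(t)=\min\{1,\varepsilon(t-t_s)\}.\tag{11}$$
Return to recovery mode at the first time when
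$$\max\{\ell(x_m,v_m),\ g_T^{\hat\theta}(x_m)\}=1-\varepsilon\quad\text{or}\quad|x_m|=T.\tag{12}$$

The monitored quantities are continuous in following mode and start at zero. Each recovery lasts $T$, so the switching times do not accumulate.

### C. Error Feedback

For $t\ge t_L$ the applied rate is
$$v=v_m-K\hat e,\qquad \dot{\hat e}=(\hat{\mathcal A}-\mathcal BK)\hat e+L(y-\mathcal Cx_m-\mathcal C\hat e),\qquad\hat e(t_L)=0.\tag{13}$$

## V. Stability Analysis

Section V-A bounds the estimation errors. Section V-B uses these bounds to control the state.

### A. Accuracy of the Adaptive Parameters

Let $\mathcal O_\theta$ be the observability matrix of $(A_\theta,C_p)$. The plant may be unobservable, so state errors are measured through $\mathcal O_\theta$. The next two lemmas hold under Assumptions 1 and 2 and are proved in Appendix B.

**Lemma 2.** For $\theta\in\mathcal P$ and $w\in\mathbb R^n$, one has $|\mathcal O_\theta A_\theta w|\lesssim|\mathcal O_\theta w|$. Moreover $w=w_1+w_2$, where for $t\ge0$
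$$|w_1|\lesssim|\mathcal O_\theta w|,\qquad|e^{A_\theta t}w_2|\lesssim e^{-ct}|w|,\qquad|C_pe^{A_\theta t}w_2|\lesssim e^{-ct}|\mathcal O_\theta w|.$$
Consequently $g_T^\theta((w,0))\lesssim|\mathcal O_\theta w|+e^{-cT}|w|$.

**Lemma 3.** Let $a,h\in(0,1]$. Suppose that $v=v_0+a\psi_i$ on the $i$th of $m+1$ equal parts of an interval of length $h$. Let $x_p,x_p'$ be disturbance-free plant solutions for $\theta,\theta'\in\mathcal P$ with the same $u_p$, and suppose that $x_p,x_p',u_p,v$ are $O(1)$. If $\rho$ is the root mean square of $C_p(x_p-x_p')$, then at the end of the interval
$$|\theta-\theta'|+|\mathcal O_\theta(x_p-x_p')|\lesssim\frac{\rho}{a\,h^{n+2}}.$$

Now let $|x(0)|\le R$ and $\delta\le\varepsilon^N$. Since $t_L\le2\sqrt\varepsilon$, for large $J$ we have $|x|\le R+1$ during learning.

On stage $k$, the disturbance-free solution for $\theta^*$ starting at $x_p(t_k)$ stays within $O(\delta)$ of $x_p$. It is a least squares candidate with root mean square residual $O(\delta)$. Its output is therefore within $O(\delta)$ of the minimizer's output in root mean square. Lemma 3 gives, at $t_{k+1}$,
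$$|\hat\theta-\theta^*|+|\mathcal O_{\theta^*}(x_p-\hat x_p)|\lesssim r_k:=\frac{\delta}{a_kh_k^N}.\tag{14}$$
Since $2^{-kN}\le2^{-4k}\le a_k^3$, definition (7) yields
$$r_k\lesssim a_k^2,\qquad r_J\lesssim\delta_*:=\delta\,\varepsilon^{-(N+1)/2}\le\varepsilon^{3/2}.\tag{15}$$

### B. Boundedness of the State and Tracking

**Theorem 1.** Let Assumptions 1 and 2 hold and let $R>0$. There are constants $\kappa_1$ and $J_0$ with the following property. For $J\ge J_0$ put
$$\mu(\theta)=\omega(\theta)+\kappa_1\Gamma(\theta)\varepsilon .$$
Apply the controller of Section IV to (1), (2), with any $\theta^*\in\mathcal P$ and any command. Suppose that

(i) $|x(0)|\le R$ and $g^{\theta^*}(x(0))\le1-\mu(\theta^*)$;

(ii) $\delta\le\varepsilon^N$.

Then:

(a) The signals $x,x_m,\hat e,u$ are bounded, and neither saturation function in (2) alters its argument.

(b) If there is $t^*$ such that $|x^*|\le R$ and $\ell(x^*,v^*)\le1-\mu(\theta^*)$ for $t\ge t^*$, then
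$$\limsup_{t\to\infty}\big(|x-x^*|+|z-z_d|\big)\lesssim\delta_*\le\varepsilon^{3/2}.$$
If also $\delta=0$, both errors converge to zero exponentially.

Further, $\sup_{\mathcal P}\mu\to0$ as $J\to\infty$. For every $\sigma_0>0$ there is $\kappa_{\sigma_0}$, independent of $J$, such that $\mu(\theta)\le\kappa_{\sigma_0}\varepsilon$ whenever $\sigma(\theta)\ge\sigma_0$.

*Proof.* The claims about $\mu$ follow from Lemma 1(d), from $e^{-cJ^2}\lesssim4^{-J}$, and from the bounds $\Gamma\le(1+J^2)^n$ and $\Gamma\le(1+1/\sigma)^n$.

The rest has three steps. Step 1 bounds the margin spent on learning, Step 2 proves (a), and Step 3 proves (b). The index $\theta^*$ is omitted. No constant $\kappa$ below depends on $\kappa_1$.

*Proof Step 1.* By (i), $g_T(x(0))\le1-\kappa_1\Gamma\varepsilon$. We claim that
$$g_T(x(t_k))\le1\quad\Longrightarrow\quad g_T(x(t_{k+1}))\le g_T(x(t_k))+\kappa\Gamma h_ka_k.\tag{16}$$
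For $k=0$ this follows from Lemma 1(a), since $a_0=1$. For $k\ge1$, write $x=x(t_k)$, $u_p=u_p(t_k)$, $a=a_k$, and
$$\Phi(v)=g_T\big(x+a(\mathcal Ax+\mathcal Bv)\big).$$

We first find a good rate for the true plant. Let $(X,V)$ minimize (6) from $x$, and let $\tilde v$ be the mean of $V$ over $[0,a]$. Then
$$X(a)=x+a(\mathcal Ax+\mathcal B\tilde v)+O(a^2).$$
Shifting the minimizer and extending it by zero shows that $g_T(X(a))\le g_T(x)$. Averaging the load gives $\|\tilde v\|_r\le1$ and $\|u_p+\tau\tilde v\|_u\le1+\kappa a$. With $\vartheta=\kappa a/(\kappa a+\beta)$, the rate $(1-\vartheta)\tilde v+\vartheta v^\circ(u_p)$ lies in $\mathcal V(u_p)$ and differs from $\tilde v$ by $O(a)$. Hence
$$\min_{\mathcal V(u_p)}\Phi\le g_T(x)+\kappa a^2.\tag{17}$$

Next let $\hat\Phi$ be the function minimized in (9), and put $w=x_p-\hat x_p$. The arguments of the two norms differ by
$$\big((I+aA_{\theta^*})w,\,0\big)+a(\mathcal A-\mathcal A_{\hat\theta})\hat x .$$
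Lemmas 1(a), 1(b) and 2, together with (14) and (15), give on $\mathcal V(u_p)$
$$|\Phi-\hat\Phi|\lesssim\Gamma r_{k-1}+e^{-cT}\lesssim\Gamma a^2 .$$
Here we used $a_{k-1}\le2^{4/3}a$ and $e^{-cT}\lesssim\varepsilon\le a^2$. Combined with (17), this gives
$$\Phi(\bar v_k)\le g_T(x)+\kappa\Gamma a^2.\tag{18}$$

On the stage, $v-\bar v_k=O(a)$, $h_k\le a$ and $\delta\le a$. Therefore
$$x(t_{k+1})=\Big(1-\frac{h_k}{a}\Big)x+\frac{h_k}{a}\big(x+a(\mathcal Ax+\mathcal B\bar v_k)\big)+O(h_ka).$$
Convexity of $g_T$ and (18) now prove (16).

For $\kappa_1$ large, (8) and induction show that (16) applies at every stage. The total increase is at most $7\kappa\Gamma\varepsilon$. By Lemmas 1(b) and 2 and by (15), passing from $g_T(x(t_L))$ to $g_T^{\hat\theta}(\hat x)$ costs a further $O(\Gamma\varepsilon)$. After increasing $\kappa_1$,
$$g_T^{\hat\theta}(x_m(t_L))\le1-\varepsilon.\tag{19}$$

*Proof Step 2.* By (12) and (19), every recovery starts with $g_T^{\hat\theta}(x_m)\le1-\varepsilon$ and $|x_m|\lesssim T$. With Lemma 1(a), it follows that in both modes
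$$\ell(x_m,v_m)\le1-\varepsilon,\qquad|x_m|\lesssim(1+T)^{n+1}.\tag{20}$$

Consider first the linear closed loop (4), (13) without the limiter. Split $x_p(t_L)-\hat x_p=w_1+w_2$ by Lemma 2. Define
$$\chi(t)=e^{A_{\theta^*}(t-t_L)}w_2,\qquad e=x-x_m-(\chi,0).$$
Then $\chi$ decays exponentially. By (14) and (15), $|e(t_L)|\lesssim\delta_*$ and $|C_p\chi|\lesssim\delta_*$. The error model is
$$
\begin{bmatrix}\dot e\\ \dot{\hat e}\end{bmatrix}=
\begin{bmatrix}\mathcal A&-\mathcal BK\\ L\mathcal C&\hat{\mathcal A}-\mathcal BK-L\mathcal C\end{bmatrix}
\begin{bmatrix}e\\ \hat e\end{bmatrix}+
\begin{bmatrix}(\mathcal A-\hat{\mathcal A})x_m+(d,0)\\ L(\eta+C_p\chi,\,0)\end{bmatrix}.
$$

If $\mathcal A$ is replaced by $\hat{\mathcal A}$, the system matrix is Hurwitz by the separation principle, and it ranges over a compact set. Since $|\mathcal A-\hat{\mathcal A}|\lesssim\varepsilon^{3/2}$, the actual matrix is uniformly exponentially stable for large $J$. As $\delta\le\delta_*$, we obtain
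$$
\begin{aligned}
\sup(|e|+|\hat e|)&\lesssim\delta_*(1+\sup|x_m|),\\
\limsup(|e|+|\hat e|)&\lesssim\delta_*(1+\limsup|x_m|).
\end{aligned}\tag{21}
$$

The vector $(\chi,0)$ contributes no load. Thus (20) and (21) give
$$\ell(x,v)\le1-\varepsilon+\kappa\,\varepsilon^{3/2}(1+J^2)^{n+1}\le1$$
for large $J$. The linear solution therefore also solves the closed loop with the limiter. It is the only solution, because $E_u$ and $E_r$ are Lipschitz. This proves (a).

*Proof Step 3.* Under the hypothesis of (b), equation (5) shows that $x_d,u_d,\dot x_d,\dot u_d$ are $O(1)$ for $t\ge t^*$. Hence
$$|x^{\hat\theta}-x^*|+|v^{\hat\theta}-v^*|\lesssim\delta_*,\qquad t\ge t^*.\tag{22}$$
Lemma 1(c) gives $g(x^*(t))\le1-\mu$, so $g_T(x^*(t))\le1-\kappa_1\Gamma\varepsilon$ for $t\ge t^*$.

In following mode, $\zeta=x_m-\varphi x^{\hat\theta}$ obeys
$$\dot\zeta=(\hat{\mathcal A}-\mathcal BK)\zeta-\dot\varphi\,x^{\hat\theta},\qquad\zeta(t_s)=0.$$
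If $t_s\ge t^*$, then $|\zeta|\lesssim\varepsilon$, and so $(x_m,v_m)=\varphi\,(x^*,v^*)+O(\varepsilon)$. By Lemma 1(a) and (b),
$$\max\{\ell(x_m,v_m),\ g_T^{\hat\theta}(x_m)\}\le1-(\kappa_1-\kappa)\Gamma\varepsilon,\qquad|x_m|\le R+\kappa\varepsilon .$$
For $\kappa_1>\kappa+1$ and large $J$, condition (12) is never met in such a mode.

Only finitely many following modes can start before $t^*$, so some following mode lasts forever. In it $\varphi=1$ eventually, and $x_m-x^{\hat\theta}\to0$ exponentially. Estimates (21) and (22) give the bound in (b). If $\delta=0$, then $\hat\theta=\theta^*$ and $e\equiv0$, so the convergence is exponential. ∎

Given a small noise bound $\delta>0$, take the largest $J$ allowed by (ii). Then $\varepsilon\le4\delta^{1/N}$. For $n\ge2$ and $\sigma(\theta^*)\ge\sigma_0$, the guaranteed region therefore contains
$$\big\{x:\ |x|\le R,\ \ g^{\theta^*}(x)\le1-4\kappa_{\sigma_0}\delta^{1/(n+2)}\big\}.\tag{23}$$
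In the noise-free setting of [1], the remaining boundary layer can be removed.

**Corollary 1.** Let Assumption 1 hold and $\delta=0$, and fix $R>0$ and $\mu_0\in(0,1)$. There is one causal controller, using no bound on $\theta^*$ or $x(0)$, with the following property. For every regular $\theta^*$, every $x(0)$ with $g^{\theta^*}(x(0))<1$, and every command, the state is bounded. If eventually $|x^*|\le R$ and $\ell(x^*,v^*)\le1-\mu_0$, then $x-x^*\to0$ exponentially.

*Proof.* Put $a=1-\|u_p(0)\|_u>0$ and $s_j=2^{-j}\min\{1,\tau\}$ for $j\ge0$. Consider the probing input that equals $v=a\psi_i$ on the $i$th part of every interval $[s_{j+1},s_j]$. Since $\|\tau\psi_i\|_u\le\frac14$, its load is at most one.

Apply Lemma 3 with $\rho=0$ to any two regular parameters that explain the data. It shows that each single interval determines $\theta^*$, and determines $x_p$ modulo $\ker\mathcal O_{\theta^*}$. This subspace is invariant and stable, so $g^{\theta^*}$ vanishes on it by Lemma 1(c). Each interval thus determines $g^{\theta^*}$ along the entire probing trajectory.

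Let $s^\dagger$ be the largest $s_j$ at which $g^{\theta^*}<1$ on that trajectory. It exists by continuity. It is determined by the interval ending at $s^\dagger$, so stopping the probe there is causal.

Let $\hat x$ be the state of least norm consistent with the data at $s^\dagger$. Start the controller of Section IV with $\mathcal P=\{\theta^*\}$ and radius $\max\{R,|\hat x|\}$. Take $J\ge J_0$ so large that $\mu\le\min\{\mu_0,1-g^{\theta^*}(\hat x)\}$. Theorem 1 applies to the solution starting at $\hat x$. The true solution differs from it by an unobservable motion that decays exponentially. ∎

**Remark 1.** The load condition in (b) is necessary up to its margin. Suppose that $d=0$, that $x_p-x_d\to0$, and that $v^*$ is bounded and uniformly continuous. The input component of $x-x^*$ is Lipschitz. Its integrals over windows of any fixed length tend to zero, because $B_{\theta^*}$ is injective. Hence it tends to zero. Averaging $\ell(x,v)\le1$ over $[t,t+h]$, and letting $t\to\infty$ and then $h\to0$, gives $\limsup\ell(x^*,v^*)\le1$.

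**Remark 2.** The same estimates applied to a single probing stage of length $h$ bound the loss by $h+\delta/h^{n+2}$, which gives only the exponent $1/(n+3)$. The improvement comes from (16). An estimation error of order $a_k^2$ costs only $h_ka_k$ there, because the controller looks ahead by $a_k$ but moves only for time $h_k$.

**Remark 3.** These results describe what is achievable, and they are not a tuning procedure. The constants are not optimized, commands are phased in over time $1/\varepsilon$, and the optimization problems are assumed to be solved exactly and without delay. Probing moves the plant even from rest, so Lyapunov stability of the origin is not claimed. No noise tolerance is claimed for Corollary 1.

## VI. Sharpness of the Noise Exponent

This section shows that the exponent in (23) cannot be improved over the class, even when one scalar parameter takes only two values. A controller here is any deterministic causal map from $(y_p,u_p)$ to $u$ for which the closed loop is well posed. It may know $\mathcal P$ and $\delta$.

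**Theorem 2.** Let $m=1$ and $n\ge3$, and let $u_{max},u_{r,max},\tau>0$ be arbitrary. There exist a minimal, minimum-phase nominal plant of relative degree one, a set $\mathcal P=\{\theta_1,\theta_2\}$ with $\Lambda=1$ and $\sigma(\theta_i)>0$, and constants $R,c_1,\delta_0>0$ such that the following holds. For every $\delta\in(0,\delta_0]$ and every controller, the state is unbounded for some $\theta^*\in\mathcal P$, some noise $|\eta|\le\delta$ with $d=0$, and some initial state satisfying
$$|x(0)|\le R,\qquad g^{\theta^*}(x(0))\le1-c_1\delta^{1/(n+2)}.$$

*Proof.* We construct two plants that need opposite extreme inputs, although their outputs differ only by $O(t^{n+2})$.

*Proof Step 1: the plants.* Let $\lambda_1=\lambda>0$, $\lambda_2=2\lambda$ and $b(s)=(s+\lambda)^{n-1}$. For $u_0\in[0,u_{max}/2]$, let $\bar u_1$ and $\bar u_2$ be the responses of (2) from $u_0$ to $u\equiv-u_{max}$ and $u\equiv u_{max}$, respectively. Put
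$$H_i(u_0)=\int_0^\infty e^{-\lambda_it}(\bar u_i-u_0)\,dt.$$
These functions are continuous, $H_1<0<H_2$, and $|H_i|\le u_{r,max}/\lambda_i^2$. The function
$$\frac{b(0)u_0}{2\lambda}+b(\lambda_1)H_1-b(\lambda_2)H_2$$
is negative at $u_0=0$. At $u_0=u_{max}/2$ it is at least
$$\lambda^{n-2}u_{max}/4-(2^{n-1}+3^{n-1})\lambda^{n-3}u_{r,max},$$
which is positive for large $\lambda$. Fix such a $\lambda$ and a zero $u_0$. Then there is a number $\alpha$ with
$$\alpha+b(0)u_0/\lambda_i+b(\lambda_i)H_i=0,\qquad i=1,2.\tag{24}$$

Let $\pi_i(s)=(s+\varrho)^n-(\lambda_i+\varrho)^n$. Its roots are $-\varrho+(\lambda_i+\varrho)\varpi$, where $\varpi^n=1$. Fix $\varrho>\lambda$ so large that all roots other than $\lambda_i$ have negative real part.

Take as nominal plant the controllable canonical realization of $b(s)/(s+\varrho)^n$, with $z=C_px_p$. Each $b/\pi_i$ is obtained from it by a matched change of the constant coefficient of the denominator, which defines $\theta_i$. These realizations are minimal, since $\pi_i(-\lambda)\ne0$.

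*Proof Step 2: the initial states.* Let $q(s)=\alpha-u_0(b(s)-b(0))/s$. By observability, plant $i$ has a state $x_p^i$ whose free output has Laplace transform $q/\pi_i$. Put $x^i=(x_p^i,u_0)$ and $R=\max_i|x^i|$.

Start plant $i$ at $(1-\gamma)x^i$, where $0\le\gamma<1$. Capital letters $Y_i,U,V,\bar U_i$ denote the transforms of the noise-free output and of $u_p,v,\bar u_i$. Then
$$Y_i=\frac{(1-\gamma)q+bU}{\pi_i}=\frac{(1-\gamma)(\alpha+b(0)u_0/s)+bV/s}{\pi_i}.\tag{25}$$
The state is bounded exactly when its single unstable mode is cancelled, that is, when the numerator vanishes at $\lambda_i$. By (24), this condition reads
$$U(\lambda_i)=(1-\gamma)\bar U_i(\lambda_i).\tag{26}$$
For $\gamma=0$ the input $\bar u_i$ satisfies it. Lemma 1(c) therefore gives $g^{\theta_i}((1-\gamma)x^i)\le1-\gamma$.

*Proof Step 3: indistinguishability.* The function $1/\pi_1-1/\pi_2$ has relative degree $2n$. Its product with $b/s$ has relative degree $n+2$. For any common rate with $|v|\le u_{r,max}$, equation (25) gives
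$$|y_1(t)-y_2(t)|\le\kappa(t^{2n-1}+t^{n+2})\le\kappa_2t^{n+2},\qquad0\le t\le1,$$
where $n\ge3$ was used. The constant $\kappa_2$ does not depend on $\gamma$.

Put $t_\delta=(\delta/\kappa_2)^{1/(n+2)}$, which is at most one for small $\delta_0$. Run the controller on plant 1 without noise. For plant 2 use the noise $\eta=y_1-y_2$ on $[0,t_\delta]$, computed with that same input, and zero afterwards. By causality, the resulting plant inputs $u^1,u^2$ agree on $[0,t_\delta]$.

*Proof Step 4: the cost of the delay.* Define
$$\phi_1=u^1-\bar u_1+\gamma u_0,\qquad\phi_2=\bar u_2-u^2+\gamma u_0 .$$
Both are nonnegative at $t=0$. The right side of (2) is nondecreasing in $E_u(u)$, and is nonincreasing and $1/\tau$-Lipschitz in $u_p$. Hence $\dot\phi_i\ge-\max\{\phi_i,0\}/\tau$. It follows that $\phi_i\ge0$, and that
$$\phi_i(t)\ge\phi_i(t_\delta)e^{-(t-t_\delta)/\tau},\qquad t\ge t_\delta .$$

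Suppose both states are bounded. Then (26) gives $\int_0^\infty e^{-\lambda_it}\phi_i\,dt\lesssim\gamma$, and so $\phi_i(t_\delta)\lesssim\gamma$. On the other hand, $u^1(t_\delta)=u^2(t_\delta)$, so
$$\phi_1(t_\delta)+\phi_2(t_\delta)\ge\bar u_2(t_\delta)-\bar u_1(t_\delta)\ge c\,t_\delta .$$
For $\gamma=c_1\delta^{1/(n+2)}$ with $c_1$ small, this is a contradiction. ∎

## VII. Conclusion

For controllable and detectable MIMO plants of relative degree one, matched uncertainty and output feedback do not reduce the open null controllable region under magnitude and rate limits, provided there is no noise or disturbance. With small noise, a compact uncertainty set and bounded initial states, only a boundary layer is lost. Its relative width is $O(\delta^{1/(n+2)})$ for $n\ge2$ when the poles stay away from the imaginary axis, and this exponent is optimal in the worst case for $n\ge3$. The optimal exponents for $n\le2$, and for plants with poles on the imaginary axis, are not determined here.

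## Appendix A: Proof of Lemma 1

We use the following *correction property*. For $T\ge1$, any $\xi_0$, and any bounded measurable $f$, there is a solution of
$$\dot\xi=\mathcal A_\theta\xi+\mathcal B\nu+f,\qquad\xi(0)=\xi_0,\quad\xi(T)=0,$$
with
$$\sup(|\xi|+|\nu|)\lesssim|\xi_0|+\sup|f|.\tag{27}$$
To see this, divide $[0,T]$ into intervals with lengths in $[1,2]$. On each, use the minimum energy input that brings $\xi$ to zero at the right endpoint. The Gramians are uniformly invertible because $\mathcal P$ is compact.

### A. Parts (a) and (b)

Taking $f=0$ in (27) gives $g_T^\theta(x_0)\lesssim|x_0|$.

Next, every solution of $\dot x_p=A_\theta x_p+f$ with $x_p(T)=0$ satisfies
$$\sup|x_p|\lesssim\Gamma(\theta)\big(|x_p(0)|+\sup|f|\big).\tag{28}$$
Indeed, put $A_\theta$ in complex Schur form and solve the $n$ scalar equations in turn. Integrate forward from $0$ if the eigenvalue has nonpositive real part, and backward from $T$ otherwise. Each integration has gain at most $\min\{T,1/\sigma(\theta)\}$. A minimizer of (6) has $|u_p|\lesssim|x_0|$, so (28) completes (a).

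For (b), let $\Delta=|\theta-\theta'|$. A minimizer for $\theta$ satisfies the equation for $\theta'$ up to a forcing term $O(\Gamma(\theta)\Delta|x_0|)$. Cancelling this term by (27), with $\xi_0=0$, gives one of the two inequalities.

For the other, apply (28) to a minimizer for $\theta'$. This gives
$$\sup|x|\le\kappa\Gamma(\theta)\big(|x_0|+\Delta\sup|x|\big).$$
If $\kappa\Gamma(\theta)\Delta\le\frac12$, then $\sup|x|\lesssim\Gamma(\theta)|x_0|$, and the same correction applies. Otherwise (b) follows directly from (a).

### B. Part (c)

This is a version of the classical description of null controllable regions [8]. Let $\mathcal F$ be an $\mathcal A_\theta$-invariant subspace on which $g^\theta$ vanishes. Its elements have zero $u_p$ component. We show that the conclusion of (c) holds for every trajectory $x=x'+x''$ with $x'$ bounded and $x''\in\mathcal F$. Part (c) itself is the case $\mathcal F=0$.

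The pair $(1-t/T)(x,v)$ has load at most $\gamma$ on $[0,T]$, and it satisfies the state equation with forcing $-x/T$. Cancel $-x'/T$ by (27), at a cost in load that tends to zero as $T\to\infty$. Cancel $-x''/T$ by adding the solution of $\dot\zeta=\mathcal A_\theta\zeta+x''/T$ with $\zeta(0)=0$. This solution stays in $\mathcal F$ and adds no load.

The result is a $\theta$-trajectory from $x(0)$ to a point of $\mathcal F$. From there the origin can be reached with arbitrarily small load. Letting $T\to\infty$ gives $g^\theta(x(0))\le\gamma$.

For use below, let $\mathcal E$ consist of the states $(w,0)$ with $w$ in the spectral subspace of $A_\theta$ for the closed left half-plane. The real Schur form gives invariant subspaces $0=\mathcal F_0\subset\dots\subset\mathcal F_q=\mathcal E$, where each quotient carries one real eigenvalue or one conjugate pair. Free motions in $\mathcal F_{j+1}$ have zero load and are bounded modulo $\mathcal F_j$. By induction, $g^\theta$ vanishes on $\mathcal E$. Hence (c) remains true if only the strictly unstable component of $x_p$ is bounded.

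### C. Part (d)

By (a) and (b), $g_T^\theta(x)$ is continuous in $(\theta,x)$. Its decreasing limit is therefore upper semicontinuous.

For lower semicontinuity, let $(\theta_j,x_j)\to(\theta,x_0)$ with $g^{\theta_j}(x_j)<\gamma$. Take trajectories from $x_j$ to the origin with load at most $\gamma$, and extend them by zero. Along a subsequence the rates converge weak-* and the states converge pointwise. The limit is a $\theta$-trajectory from $x_0$ with load at most $\gamma$.

Choose $\varsigma>0$ so that $2\varsigma$ is smaller than every positive real part in the spectrum of $A_\theta$. Let $P_j$ be the spectral projection of $A_{\theta_j}$ for $\operatorname{Re}s>\varsigma$. It converges to the strictly unstable projection $P$ of $A_\theta$. For large $j$,
$$P_jx_{p,j}(t)=-\int_t^\infty e^{A_{\theta_j}(t-s)}P_jB_{\theta_j}u_{p,j}(s)\,ds\tag{29}$$
is bounded uniformly in $j$ and $t$. So $Px_p$ is bounded along the limit trajectory, and $g^\theta(x_0)\le\gamma$ by the extension of (c).

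Thus $g^\theta(x)$ is continuous. Dini's theorem on $\mathcal P\times\{|x|\le R\}$ gives $\sup_{\mathcal P}\omega\to0$.

Finally, let $\sigma(\theta)\ge\sigma_0$ and $|x_0|\le R$. The exponential dichotomy constants are uniform on this compact set of parameters. By (a) we may assume $T\ge4$.

Take $\gamma\in(g^\theta(x_0),g^\theta(x_0)+1]$ and a trajectory from $x_0$ to the origin with load at most $\gamma$, extended by zero. Keep its input until $T/2$, and afterwards use $v=v^\circ(u_p)$. The new input has load at most $\gamma$ and decays exponentially.

For the new input, define a trajectory $\tilde x$ whose stable component has the original initial value and whose unstable component is given by the formula in (29). The dichotomy gives
$$|\tilde x(0)-x_0|+|\tilde x(T-1)|\le\kappa e^{-cT}.$$
Follow $\tilde x$ until $T-1$, and then steer to zero by (27). This gives $g^\theta_T(\tilde x(0))\le\gamma+\kappa e^{-cT}$. By (a), the same bound holds for $x_0$ with a larger constant. Letting $\gamma\downarrow g^\theta(x_0)$ finishes the proof. ∎

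## Appendix B: Proofs of Lemmas 2 and 3

### A. Lemma 2

By the Cayley–Hamilton theorem, $\mathcal O_\theta A_\theta=S_\theta\mathcal O_\theta$. Here $S_\theta$ is a block companion matrix that is continuous in $\theta$ and has the same set of eigenvalues as $A_\theta$. This gives the first inequality.

By compactness, it suffices to construct the splitting near each $\theta_0\in\mathcal P$. Choose $\varsigma>0$ so that $A_{\theta_0}$ has no eigenvalue with real part in $[-2\varsigma,0)$. Let $P_\theta$ and $Q_\theta$ be the spectral projections of $A_\theta$ and $S_\theta$ for $\operatorname{Re}s>-\varsigma$. They are continuous near $\theta_0$, and $\mathcal O_\theta P_\theta=Q_\theta\mathcal O_\theta$.

By detectability, the map $w\mapsto(\mathcal O_\theta w,(I-P_\theta)w)$ is injective at $\theta_0$. It is therefore uniformly bounded below nearby. Put $w_1=P_\theta w$ and $w_2=w-w_1$. Then
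$$|w_1|\lesssim|\mathcal O_\theta w_1|=|Q_\theta\mathcal O_\theta w|\lesssim|\mathcal O_\theta w|.$$
The two decay estimates follow from the choice of $\varsigma$ and the identity
$$\mathcal O_\theta e^{A_\theta t}w_2=e^{S_\theta t}(I-Q_\theta)\mathcal O_\theta w .$$
For the last claim, apply Lemma 1(a) to $(w_1,0)$. Let $(w_2,0)$ move freely until $T-1$, and then steer it to zero by (27). ∎

### B. Lemma 3

Let $D=C_p(x_p-x_p')$. On each part $u_p$ is affine in time. So $D$ solves the equation of order $2n+2$ with characteristic polynomial
$$s^2\det(sI-A_\theta)\det(sI-A_{\theta'}).$$
By Proposition 1, its one-sided derivatives at the ends of the parts satisfy
$$|D^{(j)}|\lesssim\rho h^{-j},\qquad j\le2n+1.\tag{30}$$

Let $M_j=C_pA_\theta^jB_\theta$, with $M_{-1}=M_{-2}=0$. Write $\Delta$ for the difference between the values of a quantity at $\theta$ and at $\theta'$. On each part,
$$D^{(j)}=C_pA_\theta^jx_p-C_pA_{\theta'}^jx_p'+\Delta M_{j-1}u_p+\Delta M_{j-2}v.\tag{31}$$
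Between parts $i-1$ and $i$, the derivative $D^{(j+2)}$ therefore jumps by $a\,\Delta M_j(\psi_i-\psi_{i-1})$. The vectors $\psi_i-\psi_{i-1}$ form a basis, and $n+2\le2n+1$. So (30) gives
$$|\Delta M_j|\lesssim r:=\frac{\rho}{ah^{n+2}},\qquad0\le j\le n.$$

Since $M_0=C_pB_p\Lambda$ and $C_pB_p$ is left invertible, $|\Delta\Lambda|\lesssim r$. Hence $W_j=M_j\Lambda^{-1}=C_pA_\theta^jB_p$ also satisfies $|\Delta W_j|\lesssim r$. With $F=\Lambda\Theta^\top$, telescoping gives
$$\Delta W_j=C_pB_p\,\Delta F\,A_\theta^{j-1}B_p+\sum_{i=1}^{j-1}C_pA_{\theta'}^iB_p\,\Delta F\,A_\theta^{j-1-i}B_p .$$
By induction, $|\Delta F\,A_\theta^{j-1}B_p|\lesssim r$ for $j=1,\dots,n$. The controllability matrix of $(A_\theta,B_p)$ has a right inverse that is uniformly bounded on $\mathcal P$. Thus $|\Delta F|\lesssim r$, and $|\theta-\theta'|\lesssim r$.

Finally, evaluate (31) at the end of the interval for $j=0,\dots,n-1$. With (30) this gives
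$$|\mathcal O_\theta(x_p-x_p')|\lesssim\rho h^{-(n-1)}+|\theta-\theta'|\lesssim r .\qquad∎$$

## References

[1] J. E. Gaudio, A. M. Annaswamy, M. A. Bolender, and E. Lavretsky, "Adaptive flight control in the presence of limits on magnitude and rate," arXiv:1907.11913, 2019.

[2] S. P. Karason and A. M. Annaswamy, "Adaptive control in the presence of input constraints," *IEEE Trans. Automatic Control*, vol. 39, no. 11, pp. 2325–2330, 1994.

[3] E. Lavretsky and N. Hovakimyan, "Stable adaptation in the presence of actuator constraints with flight control applications," *J. Guidance, Control, and Dynamics*, vol. 30, no. 2, pp. 337–345, 2007.

[4] A. Leonessa, W. M. Haddad, T. Hayakawa, and Y. Morel, "Adaptive control for nonlinear uncertain systems with actuator amplitude and rate saturation constraints," *Int. J. Adaptive Control and Signal Processing*, vol. 23, pp. 73–96, 2009.

[5] S. Z. Yong and E. Frazzoli, "Asymptotic adaptive tracking with input amplitude and rate constraints and bounded disturbances," in *Proc. IEEE Conf. Decision and Control*, 2014.

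[6] J. Autenrieb, P. A. Fisher, and A. M. Annaswamy, "Flight envelope protection for a hypersonic glide vehicle using adaptive safety-critical control," arXiv:2607.23839, 2026.

[7] P. S. Trakas and C. P. Bechlioulis, "Output feedback adaptive performance control," arXiv:2608.15758, 2026.

[8] T. Hu and Z. Lin, *Control Systems with Actuator Saturation: Analysis and Design*. Birkhäuser, 2001.

[9] C. Barbu, R. Reginatto, A. R. Teel, and L. Zaccarian, "Anti-windup for exponentially unstable linear systems with inputs limited in magnitude and rate," in *Proc. American Control Conference*, 2000.

[10] F. Blanchini and S. Miani, "Any domain of attraction for a linear constrained system is a tracking domain of attraction," *SIAM J. Control and Optimization*, vol. 38, no. 3, 2000.

[11] H. Shim and A. R. Teel, "Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback," *Automatica*, vol. 39, no. 3, 2003.

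[12] I. Karafyllis, M. Kontorinaki, and M. Krstic, "Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters," arXiv:1811.10833, 2018.

[13] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187, 2026.

[14] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, no. 11, 1999.

[15] E. Garone, S. Di Cairano, and I. Kolmanovsky, "Reference and command governors for systems with constraints: A survey on theory and applications," *Automatica*, vol. 75, 2017.
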